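# Convergence orders independent of the controllability index for time-invariant linear control problems with bang–bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The order of the known error estimates for bang–bang controls tends to zero as the controllability index $k$ grows. We show that this loss does not occur for time-invariant linear systems with box constraints, a linear terminal cost and a unique optimal control. In finite dimension the implicit Euler method converges in $L^1$ with order one for every $k$, and every Runge–Kutta method of order $p$ converges with order at least $p/(p+1)$. For bounded analytic semigroups the solution need not be Hölder stable, but strongly A-stable methods still converge with an algebraic order. For self-adjoint generators this order is $p/(2p+1)$, and the value $1/3$ for the implicit Euler method is optimal. A Tikhonov parameter proportional to the mesh size lowers the order to $1/k$ in finite dimension if $k\ge3$, and it makes the rate at best logarithmic for a class of heat equation problems. For finite-dimensional problems with a convex quadratic terminal cost and no singular arcs, the implicit Euler method has order $2/(k+1)$, and the dependence on $k$ cannot be removed.

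**Keywords** Linear optimal control · Bang–bang control · Implicit Euler method · Runge–Kutta methods · Regularization · Analytic semigroups

**Mathematics Subject Classification** 49M25 · 49J30 · 49N05 · 65L06 · 47D06

## 1 Introduction

Our subject is the time-invariant linear control problem

$$
\begin{aligned}
\text{(OL)}\quad \min\ &\langle q,x(T)\rangle\\
\text{s.t. }\ &\dot x(t)=Ax(t)+\sum_{j=1}^m b_ju_j(t)\quad\text{on }[0,T],\\
&x(0)=a,\\
&u(t)\in U:=[-1,1]^m\quad\text{a.e. on }[0,T].
\end{aligned}
$$

The state takes values in a real Banach space $X$, with $a,b_j\in X$ and $q\in X^*$. We treat a finite-dimensional and a parabolic case:

- **(F)** $X=\mathbb R^n$ and $A\in\mathbb R^{n\times n}$.
- **(P)** $A$ generates a $C_0$-semigroup that extends holomorphically to the sector $\Sigma=\{z\ne0:|\arg z|<\vartheta\}$, where $0<\vartheta\le\pi/2$, and $\|e^{zA}\|\le M_0$ on $\Sigma$.

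In case (P) the state is the mild solution. A self-adjoint operator $A\le0$ on a Hilbert space satisfies (P) with $\vartheta=\pi/2$ and $M_0=1$.

Error estimates for discretized bang–bang controls go back to [16]; see [1] for Euler's method in the linear-quadratic case. Their order is governed by the *controllability index* $k$, which for smooth data is the largest multiplicity of a zero of the switching function. The optimal control is Hölder stable with exponent $1/k$ [13], and the explicit Euler method converges with order $1/k$ [8]. Seydenschwanz [15] added a Tikhonov term with parameter $\alpha$. For mesh size $h$ he obtained the bound $\mathcal O((h+\alpha)^{1/(k+1)})$ for linear-quadratic problems and $\mathcal O((h+\alpha)^{1/k})$ for linear ones. The implicit Euler method is analyzed in [2], the schemes of [12, 14] reach the order $2/k$, and Hölder stability for nonlinear systems is studied in [6]. For partial differential equations the role of $k$ is played by a power bound on the measure of the set where the switching function is small [4, 5, 17].

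These results combine a consistency error with a stability or growth estimate, so their order decays with $k$. Our starting point is an observation in [15, Remark 8]. For a time-invariant test problem with one switching point, the Euler solution has three, and regularization is proposed as a remedy. We explain this effect and show that the index does not determine the accuracy of such problems. Assuming that the optimal control is unique, we prove the following for its $L^1$-error.

1. In case (F) the implicit Euler method converges with order one for every $k$. The same holds in case (P) if there are finitely many switching points (Theorem 3.2).
2. In case (F) every Runge–Kutta method of order $p$ converges with order $p/(p+1)$, with a constant independent of $q$ and $b_j$ (Theorem 4.2).
3. In case (P) every strongly A-stable method converges with an algebraic order, without any assumption on the zeros of the switching function (Theorem 5.2). For the heat equation this includes problems whose solution is not Hölder stable with any exponent (Corollary 5.3).
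4. The choice $\alpha=c_\alpha h$ with $c_\alpha>0$ destroys these orders if $k\ge3$, and also in the heat equation problems just mentioned (Corollaries 4.3 and 5.3).

Time invariance and linearity of the cost are both needed for independence of $k$ (Examples 7.4 and 7.5). Convex quadratic terminal costs are covered by Theorem 6.1. Quadratic running costs are not treated.

The reason for these results is that a time-invariant scheme perturbs the switching function only through its derivatives, and these are small near a multiple zero. Several tools are classical: the modified equation of a difference scheme [18], the Post–Widder formula and its behaviour at sign changes [19], the splitting of multiple zeros under heat flow [3], and estimates of Cartan and Loomis type [10, 11].

Section 2 introduces the discrete problems. Section 3 is devoted to the implicit Euler method, and Sects. 4 and 5 to Runge–Kutta methods in the cases (F) and (P). Section 6 adds a quadratic terminal cost. The examples of Sect. 7 show where the estimates are sharp.

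We write $|E|$ for the Lebesgue measure of a set and $\|u\|_1:=\sum_j\int_0^T|u_j(t)|\,dt$. The letters $c$ and $C$ denote positive constants that do not depend on $h$ and $\alpha$ and may change from line to line.

It is convenient to use the remaining time $\tau=T-t$. The *switching functions* are

$$\sigma_j(\tau):=\langle q,e^{\tau A}b_j\rangle,\qquad \tau\ge0. \tag{1}$$

Up to a constant, the cost equals $\sum_j\int_0^T\sigma_j(\tau)u_j(T-\tau)\,d\tau$. Hence an admissible $u^0$ is optimal if and only if $u_j^0(T-\tau)=-\operatorname{sign}\sigma_j(\tau)$ for almost all $\tau$ with $\sigma_j(\tau)\neq0$. The functions $\sigma_j$ are analytic on $(0,\infty)$. Uniqueness of the optimal control is therefore equivalent to our standing assumption:

**(A)** None of the functions $\sigma_1,\dots,\sigma_m$ vanishes identically.

We put

$$\mu(\varepsilon):=\sum_{j=1}^m|\{\tau\in[0,T]:|\sigma_j(\tau)|\le\varepsilon\}|.$$

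In case (F), let $k$ be the largest multiplicity of a zero of $\sigma_1,\dots,\sigma_m$ in $[0,T]$, and let $k:=1$ if there is no zero. If there is a zero, then $c\varepsilon^{1/k}\le\mu(\varepsilon)\le C\varepsilon^{1/k}$ for small $\varepsilon$. In case (P), zeros may accumulate at $\tau=0$, and $\sigma_j$ may vanish there to infinite order.

*Remark 1* Other constant control bounds reduce to $U$ by an affine substitution; the Tikhonov term below is then centered at the midpoint of the box. In case (F), a linear running cost with constant coefficients is included by adding a state. The inputs of (OL) decouple, so in the proofs of Sects. 2–5 we take $m=1$ and drop the index $j$.

*Example 1.1* The test problem of [15, Example 1.2], which follows [8], is

$$
\begin{aligned}
\text{(B)}_k\quad\min\ &x_1(1)\\
\text{s.t. }\ &\dot x_j=-2(k-j+1)x_{j+1}+u,\quad j=1,\dots,k,\\
&\dot x_{k+1}=u,\quad x(0)=0,\quad |u|\le1.
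\end{aligned}
$$

Its switching function is $\sigma(\tau)=(1-2\tau)^k$.

## 2 The regularization–discretization approach

Let $h:=T/N$. We use controls that are constant on each step and a Runge–Kutta method whose stability function satisfies

$$R(z)=e^z+\mathcal O(z^{p+1}),\qquad p\ge1.$$

Put $\varphi(z):=(R(z)-1)/z$. For $\alpha\ge0$ the discrete problem is

$$
\begin{aligned}
\text{(OL)}_N^\alpha\quad\min\ &\langle q,x_N\rangle+\frac{\alpha h}2\sum_{i=0}^{N-1}|u_i|^2\\
\text{s.t. }\ &x_{i+1}=R(hA)x_i+h\varphi(hA)\sum_{j=1}^mb_ju_{i,j},\\
&x_0=a,\quad u_i\in U,\quad i=0,\dots,N-1.
\end{aligned}
$$

The explicit Euler method has $R(z)=1+z$ and gives the scheme of [15]. The implicit Euler method has $R(z)=\varphi(z)=1/(1-z)$. In case (F) we take $N$ so large that $R(hA)$ is defined. In case (P) we require the method to be *strongly A-stable*: $|R(z)|\le1$ for $\operatorname{Re}z\le0$, and $|R(\infty)|<1$. The implicit Euler and Radau IIA methods have this property.

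For $0<\tau\le T$ we write $\nu:=\lceil\tau/h\rceil$ and define the *discrete switching functions*

$$\sigma_{h,j}(\tau):=\langle q,R(hA)^{\nu-1}\varphi(hA)b_j\rangle. \tag{2}$$

Let $u_h^\alpha$ be any solution of $\text{(OL)}_N^\alpha$, regarded as a step function. Eliminating the states shows that

$$u^\alpha_{h,j}(T-\tau)=\Pr\nolimits_{[-1,1]}\bigl(-\sigma_{h,j}(\tau)/\alpha\bigr)\quad\text{if }\alpha>0,$$

and that $u^0_{h,j}(T-\tau)=-\operatorname{sign}\sigma_{h,j}(\tau)$ wherever $\sigma_{h,j}(\tau)\ne0$.

We measure the *relative* error of the switching functions by

$$e_h:=\sum_{j=1}^m\bigl|\{\tau\in(0,T]:|\sigma_{h,j}(\tau)-\sigma_j(\tau)|>\tfrac12|\sigma_j(\tau)|\}\bigr|.$$

**Lemma 2.1** *For all $\alpha\ge0$,*

$$\tfrac12\bigl(\mu(\alpha/3)-e_h\bigr)\le\|u_h^\alpha-u^0\|_1\le\mu(2\alpha)+2e_h. \tag{3}$$

*Proof* The pointwise error is at most $2$. Consider a point with $\sigma\ne0$ and $|\sigma_h-\sigma|\le|\sigma|/2$. There $\sigma_h$ and $\sigma$ have the same sign, so the error is at most $1$. If $|\sigma|>2\alpha$, then $|\sigma_h|>\alpha$ and the error vanishes. If $|\sigma|\le\alpha/3$, then $|u_h^\alpha|\le1/2$ and the error is at least $1/2$. □

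To compare (1) and (2) we expand

$$G(z):=e^{-\tau z/h}R(z)^{\nu-1}\varphi(z)=\sum_{\ell\ge0}g_\ell z^\ell,\qquad g_0=1. \tag{4}$$

The coefficients depend on $\tau$ and $h$.

**Lemma 2.2** *There are $z_0\in(0,1]$ and $c_0\ge1$, depending only on $R$, such that*

$$|g_\ell|\le c_0\exp(c_0\nu r^{p+1})\,r^{-\ell}\qquad\text{for }0<r\le z_0,\ \ell\ge0. \tag{5}$$

*Proof* We have $G(z)=\varphi(z)e^{-sz}(R(z)e^{-z})^{\nu-1}$ with $s=\tau/h-\nu+1\in(0,1]$. Near $z=0$ we have $|R(z)e^{-z}|\le\exp(C|z|^{p+1})$. The assertion is Cauchy's estimate on $|z|=r$. □

Formally, (4) says that $\sigma_h=\sum_\ell g_\ell h^\ell\sigma^{(\ell)}$. Apart from a time shift of order $h$, the leading correction is $-\frac{h\tau}2\sigma''$ for the explicit Euler method and $+\frac{h\tau}2\sigma''$ for the implicit one. Thus the explicit method acts like the backward heat flow, which splits multiple zeros. The implicit method acts like the forward heat flow, which makes them simple or removes them.

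## 3 First-order error estimates for the implicit Euler method

Let $S_\nu$ be a random variable with the gamma density

$$\psi_\nu(s):=\frac{s^{\nu-1}e^{-s/h}}{(\nu-1)!\,h^\nu},\qquad s>0.$$

For small $h$ the resolvent formula $(I-hA)^{-\nu}=\int_0^\infty\psi_\nu(s)e^{sA}\,ds$ gives

$$\sigma_h(\tau)=\mathbb E\,\sigma(S_\nu) \tag{6}$$

for the implicit Euler method. The mean of $S_\nu$ is $\nu h$, and its $\ell$-th cumulant is $(\ell-1)!\,\nu h^\ell$. For bounded $\nu h$, the central moments $m_\ell$ therefore satisfy

$$m_2=\nu h^2,\qquad |m_\ell|\le C_\ell h^{\lceil\ell/2\rceil},\qquad m_{2\ell}\ge m_2^\ell, \tag{7}$$

where the last bound is Jensen's inequality.

**Lemma 3.1** *Let $g$ be continuous on $(0,\infty)$ with $|g(s)|\le C(1+1/s)e^{\omega s}$, $\omega\geq0$. Suppose that near $s_0>0$,*

$$g(s)=c_*(s-s_0)^\kappa+\mathcal O(|s-s_0|^{\kappa+1})$$

*with $c_*>0$ and an integer $\kappa\ge0$. Then there are $\varepsilon,c,K>0$ such that the following holds for small $h$ whenever $y:=\nu h-s_0$ satisfies $|y|\le\varepsilon$.*

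1. *If $\kappa$ is even, then $\mathbb E\,g(S_\nu)\ge c(y^2+h)^{\kappa/2}$.*
2. *If $\kappa$ is odd and $|y|\ge Kh$, then $\operatorname{sign}(y)\,\mathbb E\,g(S_\nu)\ge c|y|^\kappa$.*

*Proof* Take $\varepsilon\le s_0/2$ and put $w:=(y^2+h)^{1/2}$. For all $s>0$,

$$|g(s)-c_*(s-s_0)^\kappa|\le C|s-s_0|^{\kappa+1}(1+1/s)e^{\omega s}.$$

The expectations of $S_\nu^{-4}$ and $e^{4\omega S_\nu}$ are bounded for small $h$. By the Cauchy–Schwarz inequality and (7),

$$\mathbb E\,g(S_\nu)=c_*\,\mathbb E(S_\nu-s_0)^\kappa+\mathcal O(w^{\kappa+1}).$$

If $\kappa$ is even, Jensen's inequality gives $\mathbb E(S_\nu-s_0)^\kappa\ge(y^2+\nu h^2)^{\kappa/2}\ge cw^\kappa$. This proves the first assertion for small $\varepsilon$ and $h$.

If $\kappa$ is odd, we expand

$$\mathbb E(S_\nu-s_0)^\kappa=\sum_{\ell=0}^\kappa\binom\kappa\ell m_\ell\,y^{\kappa-\ell}.$$

All terms with even $\ell$ have the sign of $y$. Those with $\ell=0$ and $\ell=\kappa-1$ contribute at least $c|y|w^{\kappa-1}$ in modulus. By (7), each term with odd $\ell$ is bounded by $Chw^{\kappa-1}$. Hence

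$$\operatorname{sign}(y)\,\mathbb E\,g(S_\nu)\ge w^{\kappa-1}\bigl(c|y|-Cy^2-Ch\bigr),$$

and the second assertion follows for small $\varepsilon$ and large $K$. □

Let $d_j(\tau)$ be the minimum of $1$ and the distance from $\tau$ to the zeros of $\sigma_j$ in $[0,T]$.

**Theorem 3.2** *Assume (A). Let (F) hold, or let (P) hold and each $\sigma_j$ change sign only finitely often in $(0,T)$. Use the implicit Euler method with $\alpha=0$. Then, for small $h$,*

$$\|u_h^0-u^0\|_1\le Ch.$$

*More precisely, there is $K>0$ such that $u^0_{h,j}(T-\cdot)$ and $u_j^0(T-\cdot)$ agree a.e. outside the $Kh$-neighborhoods of the points in $(0,T]$ where $\sigma_j$ changes sign. On each of these neighborhoods $u^0_{h,j}(T-\cdot)$ is monotone. In case (F) we also have*

$$|\sigma_{h,j}(\tau)|\ge c\,d_j(\tau)^k\qquad\text{whenever }d_j(\tau)\ge Kh. \tag{8}$$

*The constants depend on the problem.*

*Proof* We start with small $\tau$. After a change of sign, we may assume that $\sigma\ge0$ near $\tau=0$.

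In case (F) we have $\sigma(s)=c_*s^\kappa+\mathcal O(s^{\kappa+1}e^{\omega s})$ for $s\ge0$, with $c_*>0$. Moreover,

$$\mathbb E S_\nu^\kappa\ge(\nu h)^\kappa,\qquad \mathbb E\bigl[S_\nu^{\kappa+1}e^{\omega S_\nu}\bigr]=\frac{(\nu+\kappa)h}{(1-\omega h)^{\nu+\kappa+1}}\,\mathbb E S_\nu^\kappa .$$

By (6) there is $s_1\in(0,T)$ such that $\sigma>0$ on $(0,s_1]$ and $\sigma_h(\tau)\ge c\tau^\kappa$ for $\nu h\le s_1$ and small $h$.

In case (P) the function $\sigma$ is bounded by some $M$. Choose $s_1\in(0,T)$ with $\sigma\ge0$ on $[0,4s_1]$. If $\nu h\le s_1$ and $s\ge2s_1$, then

$$\frac{\psi_\nu'(s)}{\psi_\nu(s)}=\frac{\nu-1}s-\frac1h\le-\frac1{2h}.$$

Consequently,

$$\sigma_h(\tau)\ge\int_{2s_1}^{3s_1}\sigma\psi_\nu\,ds-M\int_{4s_1}^\infty\psi_\nu\,ds\ge\psi_\nu(4s_1)\Bigl(\int_{2s_1}^{3s_1}\sigma\,ds-2hM\Bigr).$$

The last integral is positive by (A) and analyticity. So $\sigma_h(\tau)>0$ for $\nu h\le s_1$ and small $h$.

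At every $s_0\in[s_1,T]$, Lemma 3.1 applies to $\sigma$ or to $-\sigma$. We shrink its closed neighborhood so that it contains no zero of $\sigma$ other than possibly $s_0$. Finitely many of these neighborhoods cover $[s_1,T]$. Since $0\le\nu h-\tau<h$, it follows after enlarging $K$ that $\sigma_h$ has the sign of $\sigma$ a.e. outside the $Kh$-neighborhoods of the sign changes. In case (F) we also obtain (8).

Finally, let $\sigma$ change sign at $s_0$. Then $\sigma'$ has a zero of even order, possibly $0$, at $s_0$. It satisfies the growth bound of Lemma 3.1, in case (P) by Cauchy's estimate. From $h\psi_\nu'=\psi_{\nu-1}-\psi_\nu$ and integration by parts we get

$$\mathbb E\,\sigma(S_\nu)-\mathbb E\,\sigma(S_{\nu-1})=h\,\mathbb E\,\sigma'(S_\nu).$$

By the first part of Lemma 3.1, the right-hand side is nonzero and has a fixed sign for $\nu h$ near $s_0$. So the values of $\sigma_h$ are strictly monotone there, and the discrete control is monotone. □

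*Remark 2* Step functions on the grid cannot do better in general, because a switching point may lie in the middle of a step. If $\sigma_j$ does not change sign at $\tau=T$, then $u^0_{h,j}$ and $u^0_j$ have the same total variation for small $h$. Thus the switching structure is recovered without regularization. In case (F), Gronwall's inequality also gives $\max_i|x_i-x^0(ih)|\le Ch$ for the states.

## 4 Hölder-type error estimates for Runge–Kutta methods

A general method has no representation like (6) with a positive density. Instead we show that, outside a small set, $\sigma$ varies slowly *relative to its own size*.

**Lemma 4.1** *Let $1<\gamma\le2$ and $\tau_0\in\mathbb R$. Let $f$ be holomorphic in $|z-\tau_0|<8\rho$ and real on the real axis. Assume that*

$$|f|\le M,\qquad\max_{|z-\tau_0|\le\rho}|f(z)|\ge Me^{-D}>0,\qquad D\ge1.$$

*For every $0<r\le\rho/D$ there is a set $E$ with $|E|\le CDr$ such that*

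$$|f(\tau+z)|\le|f(\tau)|\exp\bigl(C(1+(|z|/r)^\gamma)\bigr) \tag{9}$$

*for all $\tau\in[\tau_0-\rho,\tau_0+\rho]\setminus E$ and all complex $z$ with $|z|\le2\rho$. The constant $C$ depends only on $\gamma$.*

*Proof* We may take $\tau_0=0$ and $\rho=1$. Choose $z_*$ with $|z_*|\le1$ and $|f(z_*)|\ge Me^{-D}$. Let $a_1,\dots,a_l$ be the zeros of $f$ in $|z|\le4$, repeated according to multiplicity. Jensen's formula in the disc $|z-z_*|<7$ gives $l\le D/\log(7/5)$.

The polynomial $P(z):=\prod_\iota(z-a_\iota)$ is real, and $|P|\ge1$ on $|z|=5$. By the maximum principle, $v:=\log(M|P/f|)$ is a nonnegative harmonic function in $|z|<4$. Since $v(z_*)\le D+l\log5$, Harnack's inequality gives $|\nabla v|\le CD\le C/r$ in $|z|\le3$.

For complex $w$ we have

$$\log|1+w|-\operatorname{Re}w\le\min\{|w|^2/2,\,2|w|\}\le2|w|^\gamma.$$

Thus, if $\tau\in[-1,1]$ is not a zero of $f$ and $|z|\le2$,

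$$\log\left|\frac{f(\tau+z)}{f(\tau)}\right|\le\frac{C|z|}r+|z|\left|\frac{P'(\tau)}{P(\tau)}\right|+2|z|^\gamma\sum_\iota|\tau-a_\iota|^{-\gamma}. \tag{10}$$

First remove the points $\tau$ with $|\tau-\operatorname{Re}a_\iota|\le r$ for some $\iota$. They form a set of measure at most $2lr$. The integral of the sum in (10) over the rest of $\mathbb R$ is at most $2lr^{1-\gamma}/(\gamma-1)$. So this sum is at most $r^{-\gamma}$ outside a further set of measure at most $2lr/(\gamma-1)$.

It remains to bound $P'/P$. Put

$$F(w):=\sum_\iota\frac1{w-\operatorname{Re}a_\iota+\mathrm i|\operatorname{Im}a_\iota|},\qquad\Phi:=\frac{\mathrm irF}{1+\mathrm irF}.$$

On the real axis, $P'/P=\operatorname{Re}F$. In the closed upper half-plane $\operatorname{Re}(\mathrm iF)\ge0$. Hence the rational function $\Phi$ has no poles there, $\operatorname{Re}\Phi\ge0$, and $\operatorname{Re}\Phi\ge1/2$ wherever $|F|\ge1/r$. Since $\Phi(w)=\mathrm irl/w+\mathcal O(w^{-2})$ at infinity, Cauchy's theorem gives $\int_{\mathbb R}\operatorname{Re}\Phi\,d\tau=\pi lr$. Therefore $|P'/P|\le1/r$ outside a set of measure at most $2\pi lr$.

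Outside the three exceptional sets, (10) implies (9). □

**Theorem 4.2** *Assume (F) and (A). There are constants $C$ and $N_0$, depending only on $n$, $T\|A\|$ and $R$, such that*

$$e_h\le CmT\,N^{-p/(p+1)}\qquad\text{for }N\ge N_0.$$

*In particular,*

$$\|u_h^\alpha-u^0\|_1\le\mu(2\alpha)+2CmT\,N^{-p/(p+1)}.$$

*Proof* Rescale time so that $T=1$, and put $\delta:=h^{p/(p+1)}$. For $h\|A\|<z_0$ we may insert $hA$ in (4). This gives

$$\sigma_h(\tau)=\sum_{\ell\ge0}g_\ell h^\ell\sigma^{(\ell)}(\tau). \tag{11}$$

Using the radius $z_0N^{-1/(p+1)}$ in (5), we get $|g_\ell|h^\ell\le(C\delta)^\ell$ for $\ell\ge1$.

By the Cayley–Hamilton theorem, $\sigma$ solves a linear differential equation of order $n$ whose constant coefficients are bounded in terms of $n$ and $\|A\|$. With $J(\tau):=\max_{\ell<n}|\sigma^{(\ell)}(\tau)|$, it follows that

$$|\sigma^{(\ell)}(\tau)|\le C^\ell J(\tau),\qquad\ell\ge0. \tag{12}$$

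Hence $|\sigma(z)|\le e^{8C}J(0)$ for $|z|<8$, while $J(0)\le(n-1)!\max_{|z|\le1}|\sigma(z)|$. So Lemma 4.1 applies with $\tau_0=0$, $\rho=1$, $\gamma=2$ and $D\le C$.

Let $r:=K\delta$ with a constant $K$ to be chosen. If $r>1/D$, then $e_h\le1\le Dr$ and we are done. Otherwise, (9) and Cauchy's estimate on $|z|=r$ give $|\sigma^{(\ell)}(\tau)|\le Cr^{-\ell}|\sigma(\tau)|$ for $\ell<n$, outside a set of measure at most $Cr$. By (12) and $r\le1$, this implies

$$|\sigma^{(\ell)}(\tau)|\le(C/r)^\ell|\sigma(\tau)|\qquad\text{for all }\ell\ge1.$$

Now (11) yields

$$|\sigma_h(\tau)-\sigma(\tau)|\le|\sigma(\tau)|\sum_{\ell\ge1}(C/K)^\ell\le\tfrac12|\sigma(\tau)|$$

if $K$ is large enough. The second assertion follows from Lemma 2.1. □

Since $e_h\le C\sqrt h$ for every method, the two bounds in (3) give the exact order of the regularized scheme.

**Corollary 4.3** *Assume (F), (A) and $k\ge3$, and let $\alpha=c_\alpha h$ with $c_\alpha>0$. Then, for every Runge–Kutta method and small $h$,*

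$$\|u_h^0-u^0\|_1\le Ch^{1/2},\qquad\text{whereas}\qquad ch^{1/k}\le\|u_h^\alpha-u^0\|_1\le Ch^{1/k}.$$

## 5 Error estimates for parabolic problems

In this section (P) holds and the method is strongly A-stable. We put

$$\beta:=\frac\pi{2\vartheta}\ge1,\qquad\eta:=\frac p{p+1},\qquad\Lambda_j:=1+\log\frac{M_0\|q\|\|b_j\|}{\max_{[T/2,T]}|\sigma_j|}.$$

By (A), each $\Lambda_j$ is finite. In Lemma 5.1 and in the proofs we write $M:=M_0\|q\|\|b\|$, so that $|\sigma|\le M$ on $\Sigma$. The series (11) may now diverge, but a suitable partial sum has an exponentially small error.

**Lemma 5.1** *There is $\varepsilon_0\in(0,1]$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\nu\ge2$,*

$$\Bigl|\sigma_h(\tau)-\sum_{0\le\ell\le\varepsilon\nu}g_\ell h^\ell\sigma^{(\ell)}(\tau)\Bigr|\le C_\varepsilon Me^{-\varepsilon\nu/4}. \tag{13}$$

*Apart from the indicated dependence on $\varepsilon$, the constants depend only on $\vartheta$, $M_0$ and $R$.*

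*Proof* Let $V$ be the closed sector $|\arg(-z)|\le(\pi-\vartheta)/2$. By (P) we have $\|(z-hA)^{-1}\|\le C/|z|$ on $\partial V\setminus\{0\}$.

The maximum principle gives $|R|<1$ in the open left half-plane. Moreover, $R(z)=1+z+\mathcal O(z^2)$, $|R(\infty)|<1$ and $\tau/h\ge\nu-1\ge\nu/2$. Hence there is $c_1>0$ such that, on $V$,

$$|e^{\tau z/h}|\le e^{-c_1\nu|z|},\qquad|R(z)^{\nu-1}\varphi(z)|\le\frac2{|z|}e^{-c_1\nu\min\{|z|,1\}}.$$

Put $r_1:=4\varepsilon/c_1$. Since $p\ge1$, for small $\varepsilon$ we have $2r_1\le z_0$ and $c_0(2r_1)^{p+1}\le\varepsilon/4$. Then (5) gives

$$|g_\ell|\le c_0e^{\varepsilon\nu/4}(2r_1)^{-\ell}.$$

Consider

$$\Psi(z):=R(z)^{\nu-1}\varphi(z)-e^{\tau z/h}\sum_{\ell\le\varepsilon\nu}g_\ell z^\ell .$$

For $z\in V$ with $|z|\le r_1$,

$$|\Psi(z)|\le\sum_{\ell>\varepsilon\nu}|g_\ell||z|^\ell\le2c_0e^{\varepsilon\nu/4}2^{-\varepsilon\nu}\frac{|z|}{r_1}\le2c_0e^{-\varepsilon\nu/4}\frac{|z|}{r_1}.$$

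For $z\in V$ with $|z|\ge r_1$,

$$\sum_{\ell\le\varepsilon\nu}|g_\ell||z|^\ell\le2c_0e^{\varepsilon\nu/4}(|z|/r_1)^{\varepsilon\nu}\le2c_0e^{c_1\nu|z|/2},$$

and therefore

$$|\Psi(z)|\le\frac2{|z|}e^{-4\varepsilon\nu}+2c_0e^{-c_1\nu|z|/2}.$$

The function $\Psi$ is holomorphic in the left half-plane and decays at $0$ and at infinity in each smaller sector. By the functional calculus for sectorial operators [7, Chaps. 2 and 3], $\Psi(hA)$ is the Cauchy integral of $\Psi(z)(z-hA)^{-1}$ over $\partial V$. Thus

$$\|\Psi(hA)\|\le C\int_{\partial V}|\Psi(z)|\frac{|dz|}{|z|}\le C_\varepsilon e^{-\varepsilon\nu/4}.$$

The left-hand side of (13) equals $|\langle q,\Psi(hA)b\rangle|$. □

**Theorem 5.2** *Assume (P) and (A), and let the method be strongly A-stable of order $p$. Then*

$$e_h\le CT\sum_{j=1}^m\bigl(\Lambda_jN^{-\eta}\bigr)^{1/(\beta+\eta)}, \tag{14}$$

*where $C$ depends only on $\vartheta$, $M_0$ and $R$. Consequently,*

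$$\|u_h^0-u^0\|_1=\mathcal O(h^\theta),\qquad\theta=\frac p{p+\beta(p+1)}.$$

*For self-adjoint $A\le0$ we have $\theta=p/(2p+1)$.*

*Proof* Rescale time so that $T=1$. Put $\lambda:=(\sin\vartheta)/8$. Fix $\tau_0\in(0,1]$ and let $\rho:=\lambda\tau_0$. The disc $|z-\tau_0|<8\rho$ lies in $\Sigma$.

*Step 1: a lower bound for $\sigma$ near $\tau_0$.* The function $v:=\log(M/|\sigma|)$ is nonnegative and superharmonic in $\Sigma$. Let $v_0$ be its minimum on $B:=\{|z-\tau_0|\le\rho\}$. The Green function of $\Sigma$ with pole $\tau_0$ is

$$H(z)=\log\left|\frac{z^\beta+\tau_0^\beta}{z^\beta-\tau_0^\beta}\right|.$$

It tends to zero on $\partial\Sigma$ and at infinity. By scaling, $H\le C$ on $\partial B$ with $C$ independent of $\tau_0$. The minimum principle gives $v\ge v_0H/C$ in $\Sigma\setminus B$.

Choose $\tau_*\in[1/2,1]$ with $v(\tau_*)=\Lambda-1$. If $\tau_*\in B$, then $v_0\le\Lambda$. Otherwise,

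$$H(\tau_*)\ge2\min\{\tau_0/\tau_*,\,\tau_*/\tau_0\}^\beta\ge2(\tau_0/2)^\beta.$$

In both cases $v_0\le D:=C\Lambda\tau_0^{-\beta}$, with $C\geq1$. So $\sigma$ satisfies the hypotheses of Lemma 4.1 with this $D$.

*Step 2: the relative error near $\tau_0$.* Put

$$\gamma:=1/\eta\in(1,2],\qquad\delta:=\tau_0(h/\tau_0)^\eta,\qquad r:=K\delta.$$

The constants $\varepsilon\in(0,\varepsilon_0]$ and $K\ge2$ will be chosen in this order. Until then, $C$ does not depend on them. We claim that

$$|\sigma_h-\sigma|\le\tfrac12|\sigma|\quad\text{on }[\tau_0-\rho,\tau_0],\text{ outside a set of measure at most }CDr. \tag{15}$$

This is trivial if $r>\rho/D$, so let $r\le\rho/D$. Then $\tau_0\ge h$, and $\frac78\tau_0/h\le\nu\le2\tau_0/h$ for all $\tau$ in the interval. Moreover,

$$1\le D\le(\rho/r)^\gamma=(\lambda/K)^\gamma\,\tau_0/h\le\nu/K. \tag{16}$$

Let $\tau$ lie outside the exceptional set of Lemma 4.1. We apply (9) with $\tau+z$ a point where $|\sigma|$ attains its maximum on $B$. Together with (16) this gives

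$$|\sigma(\tau)|\ge Me^{-C\nu/K}. \tag{17}$$

Let $1\le\ell\le\varepsilon\nu$. Using the radius $z_0(\ell/\nu)^{1/(p+1)}$ in (5), we find

$$|g_\ell|h^\ell\le(C\delta\,\ell^{\eta-1})^\ell.$$

Next put $s:=\min\{r\ell^\eta,\rho\}$, so that $(s/r)^\gamma\le\ell$. By (9) and Cauchy's estimate on $|z|=s$,

$$|\sigma^{(\ell)}(\tau)|\le(C\ell/s)^\ell|\sigma(\tau)|.$$

Since $\delta\ell^\eta/\rho\le(2\varepsilon)^\eta/\lambda$, the last two bounds give

$$|g_\ell h^\ell\sigma^{(\ell)}(\tau)|\le\bigl(C\max\{1/K,\varepsilon^\eta\}\bigr)^\ell|\sigma(\tau)|. \tag{18}$$

Fix $\varepsilon$ with $C\varepsilon^\eta\le1/5$, and require $K\ge5C$. Then the terms (18) add up to at most $|\sigma(\tau)|/4$.

By (17), the right-hand side of (13) is at most

$$C_\varepsilon e^{(C/K-\varepsilon/4)\nu}|\sigma(\tau)|.$$

By (16) we have $\nu\ge K$, so this is at most $|\sigma(\tau)|/4$ if $K$ is large enough. We fix such a $K$, and (15) follows.

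*Step 3: summation.* The intervals in (15) with $\tau_0=(1-\lambda)^i$, $i\ge0$, cover $(0,1]$. Each contributes at most

$$C\min\{\tau_0,\ \Lambda h^\eta\tau_0^{1-\eta-\beta}\}$$

to $e_h$. The exponent $1-\eta-\beta$ is negative, and the two entries agree at $\tau_0=(\Lambda h^\eta)^{1/(\beta+\eta)}$. Summing two geometric series gives (14). The estimate for the control follows from Lemma 2.1. □

*Remark 3* Let $A$ be self-adjoint, and replace $b_j$ in the scheme by its spectral projection onto $[-1/h,0]$. For $\nu\geq2$ this changes $\sigma_h$ by at most $2Me^{-c_1\nu}$, so (13) and Theorem 5.2 remain valid. If $A$ has a compact resolvent, the resulting discrete problem is finite-dimensional.

Since (14) depends on the data only through a logarithm, it can be integrated over a continuum of inputs. Let $\Omega\subset\mathbb R^d$ be a bounded domain, let $\Gamma\subset\Omega$ be compact with positive measure, and let $0\ne q\in C_c^\infty(\Omega)$. Consider

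$$
\begin{aligned}
\text{(OH)}\quad\min\ &\int_\Omega q(\xi)\,x(T,\xi)\,d\xi\\
\text{s.t. }\ &\partial_tx=\Delta x+1_\Gamma u,\quad x|_{\partial\Omega}=0,\quad x(0)=a\in L^2(\Omega),\\
&|u|\le1\quad\text{a.e. on }(0,T)\times\Gamma.
\end{aligned}
$$

We discretize in time as above, with the regularization term $\frac\alpha2\|u\|_{L^2}^2$. Errors are measured in $L^1((0,T)\times\Gamma)$.

**Corollary 5.3** *For (OH) and a strongly A-stable method of order $p$,*

$$\|u_h^0-u^0\|_{L^1}\le Ch^{p/(2p+1)}.$$

*Suppose in addition that $\operatorname{supp}q\cap\Gamma=\emptyset$. If $\alpha=c_\alpha h^s$ with fixed $c_\alpha,s>0$, then for small $h$,*

$$\|u_h^\alpha-u^0\|_{L^1}\ge\frac c{|\log h|}.$$

*In this case $u^0$ also fails to depend Hölder continuously on $q\in L^2(\Omega)$, whatever the exponent.*

*Proof* The switching function is $\sigma(\tau,\xi)=(e^{\tau\Delta}q)(\xi)$, and the problem decouples in $\xi$. Fix an integer $l>d/4$. By interior elliptic regularity, the functional $v\mapsto((I-\Delta)^{-l}v)(\xi)$ is represented by some $b(\xi)\in L^2(\Omega)$, with norm bounded uniformly for $\xi\in\Gamma$. Thus $\sigma(\cdot,\xi)$ and its discrete counterpart have the form (1) and (2), with the vectors $b(\xi)$ and $(I-\Delta)^lq$. The corresponding constant satisfies

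$$1\le\Lambda(\xi)\le C+\bigl|\log|\sigma(T,\xi)|\bigr|.$$

The function $\sigma(T,\cdot)$ is real analytic in $\Omega$. It is not identically zero, because $e^{T\Delta}$ is injective. Hence its logarithmic modulus is integrable on $\Gamma$. Integrating (14) and (3) over $\xi$ proves the first assertion.

If $\operatorname{supp}q\cap\Gamma=\emptyset$, the Gaussian bound for the heat kernel gives $|\sigma(\tau,\xi)|\le Ce^{-c/\tau}$ on $\Gamma$. So, for small $\varepsilon$,

$$|\{(\tau,\xi)\in(0,T)\times\Gamma:|\sigma(\tau,\xi)|\le\varepsilon\}|\ge c/|\log\varepsilon|. \tag{19}$$

The second assertion follows from the lower bound in (3).

Finally, replace $q$ by $q\pm\varepsilon\phi$, where $\phi>0$ is the first Dirichlet eigenfunction. On the set $\{|\sigma|\le c\varepsilon\}$ the two optimal controls are $\mp1$. By (19), one of them differs from $u^0$ by at least $c/|\log\varepsilon|$ in $L^1$. □

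## 6 Error estimates for quadratic terminal costs

Assume (F). Let (OQ) be the problem (OL) with the cost

$$f(x(T)):=\tfrac12x(T)^\top Qx(T)+q^\top x(T),$$

where $Q$ is symmetric and positive semidefinite. If $(x^0,u^0)$ solves (OQ), then $u^0$ solves (OL) with $q$ replaced by $q^0:=Qx^0(T)+q$. We define $\sigma_j$, $\sigma_{h,j}$ and $k$ by means of $q^0$. Assumption (A) now means that there are no singular arcs.

**Theorem 6.1** *Let $(x^0,u^0)$ be a solution of (OQ) that satisfies (A). Then, for small $h$, every solution $u_h$ of the implicit Euler discretization without regularization satisfies*

$$\|u_h-u^0\|_1\le Ch^{2/(k+1)}.$$

*Proof* Let $\hat u$ solve the discrete linear problem with cost vector $q^0$. Let $\hat x_N$ and $x_N$ be the discrete terminal states of $\hat u$ and $u_h$. By Theorem 3.2 and Remark 2,

$$\|\hat u-u^0\|_1\le Ch,\qquad\zeta:=\hat x_N-x^0(T)=\mathcal O(h).$$

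With $w:=x_N-\hat x_N$, the optimality of $u_h$ gives

$$0\ge f(x_N)-f(\hat x_N)=\langle q^0,w\rangle+\zeta^\top Qw+\tfrac12w^\top Qw\ge\langle q^0,w\rangle-\tfrac12\zeta^\top Q\zeta.$$

Hence

$$\sum_j\int_0^T|\sigma_{h,j}(\tau)|\,|(u_{h,j}-\hat u_j)(T-\tau)|\,d\tau=\langle q^0,w\rangle\le Ch^2.$$

For $Kh\le\varepsilon<1$, estimate (8) shows that $|\sigma_{h,j}|\ge c\varepsilon^k$ outside a set of measure at most $C\varepsilon$. Therefore

$$\|u_h-\hat u\|_1\le C\varepsilon+Ch^2\varepsilon^{-k}.$$

The choice $\varepsilon=Kh^{2/(k+1)}$ completes the proof. □

## 7 Examples

All examples have $T=1$ and $\alpha=0$, and all are evaluated analytically.

*Example 7.1* For $\text{(B)}_k$, the explicit Euler method gives

$$\sigma_h(\tau)=\sum_{\ell=0}^k\binom k\ell\binom{\nu-1}\ell\ell!\,(-2h)^\ell=C_k(\nu-1;N/2),$$

where $C_k$ is the Charlier polynomial. By [9, Sect. 9.14],

$$N^{k/2}C_k(N/2+\sqrt N\xi;\,N/2)\to(-1)^kH_k(\xi)\qquad(N\to\infty),$$

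with the Hermite polynomial $H_k$. Its $k$ zeros $\xi_\iota$ are real and simple. Hence, for large $N$, the discrete switching function changes sign exactly $k$ times, at $\tau=\frac12+\xi_\iota\sqrt h+o(\sqrt h)$. This explains the three switching points in [15, Fig. 2]. For $k\ge2$,

$$\|u_h^0-u^0\|_1=(c_k+o(1))\sqrt h,\qquad c_k:=2\,|\{\xi:\xi^kH_k(\xi)<0\}|>0.$$

For instance, $c_3=2\sqrt6$.

The implicit Euler method gives $\sigma_h(\tau)=\mathbb E(1-2S_\nu)^k$. For even $k$ this is positive, and the discrete control is exact. For $k=3$ and $y=\nu h-\frac12$,

$$\sigma_h(\tau)=-8(y^3+3y\nu h^2+2\nu h^3).$$

If $N$ is even, the sign is wrong only for $\nu=N/2$, so the error is exactly $2h$. For $N=500$ this is $0.004$. The error reported in [15, Table 1] for the explicit method with $\alpha=10h$ is $0.2269$.

*Example 7.2* The uniform estimate of Theorem 4.2 is sharp for every method. Let $R(z)e^{-z}=1+c_Rz^{p+1}+\mathcal O(z^{p+2})$ with $c_R\ne0$. Take a chain of $p+2$ integrators, and choose $q$, depending on $h$, such that

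$$\sigma(\tau)=y^{p+1}-d,\qquad y=\tau-\tfrac12,\qquad d=\tfrac14(p+1)!\,c_Rh^p.$$

In (11) we have $g_\ell=\mathcal O(1)$ for $\ell\le p$ and $g_{p+1}=c_R\nu+\mathcal O(1)$. On the interval $|y|^{p+1}\le|d|/2$ it follows that $\sigma_h=y^{p+1}+d+o(h^p)$. So $\sigma$ and $\sigma_h$ have opposite signs on a set of measure at least $ch^{p/(p+1)}$. In particular, the constant in Theorem 3.2 cannot be uniform in $q$.

*Example 7.3* The exponent $1/3$ for the implicit Euler method with self-adjoint $A$ cannot be improved, even for a fixed problem. Let $0<s<1$ and $0<\chi<(1-s)\pi/2$, and put

$$F(z):=(1+z)^{-2}\exp(-e^{\mathrm i\chi}z^{-s}),\qquad\sigma(z):=\frac{F(z)-\overline{F(\bar z)}}{2\mathrm i}.$$

In the right half-plane, $\sigma$ and $\sigma'$ are $\mathcal O((1+|z|)^{-2})$. By the Paley–Wiener theorem, $\sigma$ is the Laplace transform of a real function $v$ with $(1+\lambda)v(\lambda)\in L^2(0,\infty)$. In particular $v\in L^1(0,\infty)$. Choose $b,q\in L^2(\mathbb R)$ whose unitary Fourier transforms are real and even and have the product $|\xi|v(\xi^2)$. Then $\sigma(\tau)=\langle q,e^{\tau\Delta}b\rangle$. So $\sigma$ is a switching function of the heat equation on $\mathbb R$ with one control.

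Let $\rho:=h^{1/(2s+1)}$ and $\tau=\rho y$, with $y$ in a compact interval $I\subset(0,\infty)$. Write $S_\nu=\nu h+\sqrt\nu\,hZ_\nu$. Then $Z_\nu$ converges in distribution to a standard normal variable, and $\mathbb E\,e^{C|Z_\nu|}$ is bounded for each fixed $C$ and small $h$. Taylor expansion of $\log F$ gives

$$\frac{F(S_\nu)}{F(\tau)}=\exp\bigl(se^{\mathrm i\chi}y^{-s-1/2}Z_\nu\bigr)+o(1),$$

uniformly for $y\in I$ and bounded $Z_\nu$. By convexity of $t\mapsto t^{-s}$,

$$|F(S_\nu)/F(\tau)|\le C\exp\bigl(s\tau^{-s-1}|S_\nu-\tau|\bigr)\le Ce^{C|Z_\nu|}.$$

Hence, uniformly on $I$,

$$\frac{\mathbb E F(S_\nu)}{F(\tau)}\to\exp\bigl(\tfrac12s^2e^{2\mathrm i\chi}y^{-2s-1}\bigr).$$

Since $\sin2\chi>0$, we can choose $I$ of positive length on which the argument of this limit lies in $[\pi/3,2\pi/3]$. For small $h$, the values $\sigma=\operatorname{Im}F(\tau)$ and $\sigma_h=\operatorname{Im}\mathbb EF(S_\nu)$ then have opposite signs whenever

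$$\arg F(\tau)=-\tau^{-s}\sin\chi\in(3\pi/4,\pi)\pmod\pi.$$

On $\rho I$ this phase is monotone, its derivative varies by a bounded factor, and its increment tends to infinity. So the signs differ on a fixed fraction of $\rho I$, and

$$\|u_h^0-u^0\|_1\ge ch^{1/(2s+1)}.$$

The exponent tends to $1/3$ as $s\to1$.

*Example 7.4* Theorem 6.1 is sharp for $k=5,9,13,\dots$. Let $\kappa\ge2$ be even, $k=2\kappa+1$ and $y=\tau-\frac12$. Take a chain of $k+1$ integrators $(A_0,b_0)$ with state $x$ and $x(0)=0$, and vectors $q_\ell$ with $\langle q_\ell,e^{\tau A_0}b_0\rangle=y^\ell$. Add the uncontrolled equation $\dot z=z$, $z(0)=L$, and minimize

$$\langle q_k,x(1)\rangle+\tfrac12\bigl(\langle q_\kappa,x(1)\rangle+z(1)-d\bigr)^2.$$

Choose $d$ so that the bracket vanishes for $u^0=-\operatorname{sign}y$. Then $u^0$ is optimal, and its switching function is $y^k$.

Let $r_h$ be the value of the bracket at a solution $u_h$ of the implicit Euler discretization. We have $z_N-z(1)=L((1-h)^{-N}-e)\ge Lh$. The discretization error of $x$ is $\mathcal O(h)$, uniformly in the control and in $L$. So, for a sufficiently large fixed $L$,

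$$r_h\ge2h+\int_0^1y^\kappa(u_h-u^0)\,d\tau.$$

By (6) and (7), the discrete counterpart of $y^\ell$ is $y^\ell(1+o(1))$, uniformly for $|y|\ge h^{2/5}$. For these $y$,

$$u_h=-\operatorname{sign}\bigl(y^{\kappa+1}(1+o(1))+r_h\bigr)$$

wherever the argument is nonzero. Suppose that $|r_h|\le h/4$. Then $u_h=u^0$ for $|y|^{\kappa+1}\ge h/2$, so the integral above has modulus at most $2h/3$. This gives $r_h\ge4h/3$, a contradiction.

Thus $|r_h|>h/4$, and $u_h=-\operatorname{sign}r_h$ for $h^{2/5}\le|y|\le(h/8)^{1/(\kappa+1)}$. This value is wrong on one side of $y=0$, so $\|u_h-u^0\|_1\ge ch^{2/(k+1)}$.

*Example 7.5* Time invariance cannot be dropped. Let $k\geq3$ be odd, and minimize $x_1(1)+x_2(1)$ subject to

$$\dot x_1=x_1+u,\qquad\dot x_2=\bigl((\tfrac12-t)^k-e^{1-t}\bigr)u,\qquad|u|\le1.$$

Then $\sigma(\tau)=(\tau-\frac12)^k$, while the implicit Euler method gives

$$\sigma_h(\tau)=\bigl((\nu-1)h-\tfrac12\bigr)^k+(1-h)^{-\nu}-e^{(\nu-1)h}.$$

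Near $\tau=\frac12$ the difference of the last two terms lies between $ch$ and $Ch$. The switching point therefore moves by a distance of exact order $h^{1/k}$.

## 8 Conclusions

For time-invariant linear problems with a linear terminal cost and a unique solution, direct discretization can be much more accurate than the stability of the problem suggests. In finite dimension the implicit Euler method has order one and the explicit method has order at least $1/2$, whatever the controllability index. For bounded analytic semigroups, strongly A-stable methods keep an algebraic order even when Hölder stability fails. A Tikhonov term removes this advantage unless its parameter is very small, because its error is governed by the sublevel sets of the switching function. With a quadratic terminal cost the index reappears, through the order $2/(k+1)$ of the implicit Euler method.
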